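# The Truncated Power Method for Batch Selection Has Polynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch mode active learning is often posed as choosing $k$ of $n$ samples to maximize a quadratic score of uncertainty and diversity. BatchRank attacks this problem with the truncated power method, which multiplies the current batch by the score matrix, keeps the $k$ largest coordinates, and repeats. The method is fast in experiments, but no polynomial bound on its number of iterations was known for the indefinite matrices that arise in this application. In this paper, we prove such a bound in the sense of smoothed analysis. If the off-diagonal entries are independent, lie in $[-1,1]$ and have densities at most $\phi$, the expected number of iterations from the worst initial batch is at most $n^{O(1)}\phi^2$. The exponent does not depend on $k$, and the diagonal may be arbitrary in $[-1,1]$. A polynomial bound also holds with high probability when Gaussian noise is added to high-dimensional samples before their kernel distances are computed. Without noise, BatchRank can take $2^{\Omega(n)}$ iterations.

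**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Active Learning, Truncated Power Method, Smoothed Analysis

## 1. INTRODUCTION

A batch mode active learner solves a subset selection problem before every round of annotation. Chakraborty *et al.* [4] write this problem as the maximization of $x^TDx$ over binary vectors with $k$ ones. The diagonal of $D$ holds the uncertainties of a hierarchical classifier, and the other entries hold kernel distances. Their BatchRank algorithm ranks the column sums of $D$ and then runs the truncated power method of Yuan and Zhang [17] until convergence. They report fast convergence and state a total cost of $O(n^2)$, but do not bound the number of iterations.

One case is easy. If $D$ is replaced by $D+\mu I\succeq I$, every change of batch raises the objective by at least 2. A large shift, however, suppresses moves and eventually makes every batch a fixed point. The pseudo-code of [4] uses $D$ itself, which is in general indefinite. An iteration may then exchange any number of samples and make arbitrarily little progress.

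In this paper, we show that the number of iterations is exponential in the worst case (Theorem 3) and polynomial after a small random perturbation. The perturbation may be applied to the matrix (Theorem 1) or to the samples (Theorem 2). The upper bounds hold for all initial batches simultaneously. As far as we know, they are the first subexponential smoothed bounds for this iteration with unrestricted $k$. The exponents we obtain are very large, so the result classifies the method rather than predicting its running time. We make no claim about the quality of the final batch.

## 2. RELATED WORK

We first discuss the selection problem and its iteration, and then smoothed analysis.

**Batch Selection and Parallel Iterations:** For distances of negative type, Cevallos *et al.* [3] gave an approximation scheme for the selection problem by convex programming. The truncated power method [17] is a much cheaper heuristic. Its two-sided version is the search step of the biclustering algorithm of Shabalin *et al.* [15], which Gamarnik and Li [8] analyzed on i.i.d. Gaussian matrices. The iteration is related to synchronous threshold networks. We borrow their energy function [10] and their exponential transients [9].

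**Smoothed Analysis of Local Search:** Smoothed analysis was introduced by Spielman and Teng [16], and Arthur *et al.* [2] used it to bound the iterations of $k$-means. For quadratic objectives, the closest results concern moves of constant size. Single flips for Max-Cut admit quasi-polynomial bounds on general graphs [7, 6] and a polynomial bound on complete graphs [1]. Under a cardinality constraint, Chen *et al.* [5] proved the bound $\phi n^{O(\log^{10}n)}$ for single swaps with all weights perturbed. Triple flips can take superpolynomial time on sparse graphs [11].

These upper bounds take a union bound over sequences of moves, which is too costly when a single move has exponentially many outcomes. We instead reconstruct a run from the values of a few linear forms in the noise. This is in the spirit of Moitra and O'Donnell's analysis of Pareto optima [12]. The idea of guessing the influence of inactive coordinates on a grid is due to Angel *et al.* [1], and the use of rank follows Etscheid and Röglin [7].

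## 3. PROPOSED ANALYSIS

A long run contains a window that makes little progress and keeps reusing the same $s$ samples. Such a window forces $8s$ independent near-ties, while the other samples influence it through only $2s$ real numbers. The main difficulty is that the run may depend on very many digits of these numbers. We show that whenever it does, some near-ties are so tight that their improbability pays for guessing the digits.

### 3.1 Problem Set-up

A *batch* is a vector in $\{0,1\}^n$ with $k$ ones. We assume $3\le k<n$, since for $k\le2$ there are fewer than $n^2$ batches. For a symmetric matrix $D$, the iteration is

$$x_{t+1}=\mathrm{top}_k(Dx_t),\tag{1}$$

where $\mathrm{top}_k$ returns the indicator of the $k$ largest coordinates. Once $x_{t+1}=x_{t-1}$, the run is constant or alternates between two batches. Let $T(D)$ be the first $t\ge1$ at which this happens, maximized over $x_0$. All constants hidden in $O(\cdot)$ are absolute.

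**Noise Model:** The diagonal of $D$ is fixed, and the vector $\omega$ of entries above the diagonal is random. For $\phi\ge1$, we call $D$ *$\phi$-smooth on an event $\mathcal G$* if its entries lie in $[-1,1]$ on $\mathcal G$ and

$$\Pr[\mathcal G\text{ and }\mathbf B\omega\in Z]\le\phi^r\,\mathrm{vol}(Z)\tag{2}$$

for every integer matrix $\mathbf B$ with $r$ independent rows and every Borel set $Z\subseteq\mathbb R^r$.

For (2), it suffices that on $\mathcal G$ any $r$ entries have conditional density at most $\phi^r$ given the others. To see this, choose $r$ columns of $\mathbf B$ with nonzero, hence integral, determinant, condition on the other entries, and change variables. In particular, independent entries in $[-1,1]$ with densities at most $\phi$ are $\phi$-smooth.

**Parameters:** We work on $\mathcal G$ and fix

$$0<\varepsilon\le\frac1{4n\phi},\qquad M=\lceil\log_2n\rceil+4,\qquad\tau_m=\varepsilon^{2^m}\quad(0\le m\le M).$$

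Call $D$ *separated* if, for every batch $x$, any two coordinates of $Dx$ differ by more than $14\tau_M$. Since $k\ge3$, each such difference involves some entry of $\omega$. Hence (2) gives

$$\Pr[\mathcal G\text{ and }D\text{ is not separated}]\le28\phi n^22^n\tau_M\le\varepsilon^8.\tag{3}$$

Until Section 3.6, we fix a separated $D$ and a run of (1).

### 3.2 Slow and Balanced Windows

Sample $i$ *flips at time* $t\ge1$ if $x_{t+1}(i)\ne x_{t-1}(i)$. A time is *active* if some sample flips, in which case at least two do. Put $E_t=x_t^TDx_{t-1}$.

LEMMA 1. *We have $E_{t+1}\ge E_t$, with strict inequality at active times. The batches $x_t$ at active times are distinct.*

PROOF. By symmetry, $E_{t+1}-E_t=(x_{t+1}-x_{t-1})^TDx_t$, and $x_{t+1}$ is the unique batch maximizing $x^TDx_t$. If $x_t=x_{t'}$ for active times $t<t'$, then $E_{t+1}=E_{t'+1}$, which contradicts the first claim. □

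A *window* is an interval $I=\{a,\dots,b\}$ of active times. Let $S(I)$ be the set of samples that flip in $I$. The window is *slow* if $E_{b+1}-E_a\le\varepsilon$. It is *balanced* if it splits into $L$ consecutive windows $I'$ of equal length, each with $|S(I')|\ge|S(I)|/2$. The absolute constant $L$ is fixed in Section 3.3.

LEMMA 2. *Every window of length $T_0=L^{\lceil\log_2n\rceil}=n^{O(1)}$ contains a balanced window.*

PROOF. While the current window is not balanced, pass to one of its $L$ parts in which fewer than half as many samples flip. After $\lceil\log_2n\rceil$ such steps we would reach an active time with no flip. □

**Restriction to a Window:** Fix a slow balanced window $I$ of length at most $T_0$, and write $S=S(I)$ and $s=|S|\ge2$. For $a-1\le t\le b+1$, let $y_t$ be the restriction of $x_t$ to $S$. The rest of $x_t$ depends only on the parity $\pi\in\{0,1\}$ of $t$.

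Let $Y^\pi\subseteq\{0,1\}^S$ be the set of *points* that complete this frozen part to a batch. These are the vectors with as many ones as $y_t$. The score of $i\in S$ at $y\in Y^\pi$ is

$$g_i^\pi(y)=h_i^\pi+(D_{SS}\,y)_i,$$

where the *field* $h_i^\pi\in[-n,n]$ is the contribution of the frozen part. We call the $2s$ pairs $(\pi,i)$ *slots*. When the time $t$ is clear, we write $g_i$ for $g_i^\pi(y_t)$.

The energy of the batches given by $y\in Y^\pi$ and $y'\in Y^{1-\pi}$ is

$$E(y,y')=\text{const}+h^\pi\cdot y'+h^{1-\pi}\cdot y+y^TD_{SS}\,y'.\tag{4}$$

For $t\in I$, let $\theta_t$ be the lowest score $g_i$ of a sample selected in $y_{t+1}$. Every $y'\in Y^{1-\pi}$ has as many ones as $y_{t+1}$, so

$$E_{t+1}-E(y_t,y')=\sum_{i:\,y'(i)\ne y_{t+1}(i)}|g_i-\theta_t|.\tag{5}$$

Let $N_t=\{i\in S:|g_i-\theta_t|\le2\varepsilon\}$. Taking $y'=y_{t-1}$ in (5) shows that $N_t$ contains every sample that flips at time $t$.

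### 3.3 The Rank of a Balanced Window

We identify a vector $y\in\mathbb R^S$ with the linear polynomial $\sum_iy(i)\xi_i$. A *form* is a homogeneous quadratic polynomial in the $\xi_i$. Its *value* is defined linearly by $\mathrm{val}(\xi_i\xi_j)=D_{ij}$. Thus

$$g_i^\pi(y)-g_j^\pi(y)=h_i^\pi-h_j^\pi+\mathrm{val}\big((\xi_i-\xi_j)y\big).\tag{6}$$

Let $\Delta$ be the span of the squares $\xi_i^2$, whose values are not random. The *rank* of a set of forms is the dimension of its span modulo $\Delta$.

A *comparison* of sample $i$ consists of a *partner* $j\ne i$ and a point $y\in\{0,1\}^S$. Its form is $(\xi_i-\xi_j)y$. We repeatedly use the fact that $2^d$ distinct binary vectors span a space of dimension at least $d$.

LEMMA 3. *Suppose that each $i\in A\subseteq S$ has $d$ comparisons whose points remain linearly independent after deleting coordinate $i$ and the coordinates of their partners. Then the forms of all these comparisons have rank at least $d|A|/16$.*

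PROOF. Choose $B\subseteq S$ uniformly at random, and keep the comparisons with both samples in $B$. Project onto the monomials with one variable in $B$ and one outside. This kills $\Delta$ and maps a kept form to the matrix $(e_i-e_j)\otimes y|_{S\setminus B}$.

Insert the kept comparisons one at a time. Let $U_v$ be the span of the vectors $y|_{S\setminus B}$ over the inserted comparisons that involve sample $v$. Row $v$ of any combination of inserted matrices lies in $U_v$. A comparison enlarges at most two of these spaces, and if it enlarges one, its matrix is independent of the earlier ones. The rank is therefore at least $\frac12\sum_v\dim U_v$.

Fix $i\in A$, and condition on which of $i$ and its partners lie in $B$. The number $\kappa$ of its kept comparisons has mean $d/4$. Their points have an invertible $\kappa\times\kappa$ minor on coordinates not yet conditioned on. Each of these coordinates lies outside $B$ with probability $1/2$. Hence $\mathbb E\dim U_i\ge d/8$, and the lemma follows. □

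The condition on partners matters. The forms $(\xi_i-\xi_j)(\xi_i+\xi_j)$ have distinct points but rank zero. The next lemma isolates this obstruction.

Call a set of comparisons of $i$ *spread* if their points remain distinct after deleting coordinate $i$ and all their partners. Call it a *star* if the partners are distinct and there is a *center* $y^*\in\{0,1\}^S$ from which each point differs exactly at its partner. Put $\beta=2^{1024}$.

LEMMA 4. *There is a constant $\beta'$ such that any $\beta'$ comparisons of $i$ with distinct points contain a spread set or a star of size $\beta$.*

PROOF. Keep at least half of the comparisons, so that their points agree at $i$. If $2\beta$ of them share a partner, then $\beta$ of those also agree at that partner and are spread.

Otherwise, keep $\beta'/(4\beta)$ comparisons with distinct partners. Color a pair red if its points agree outside its two partners. Otherwise color it blue, and choose a *witness* coordinate outside the two partners at which the points differ. For large $\beta'$, Ramsey's theorem gives a red clique of size $\beta+1$ or a blue clique of size $\beta^3$.

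In a red clique, all comparisons whose partner is not $v$ agree at coordinate $v$. Let $y^*(v)$ be their common bit. At most one point equals $y^*$, and the others form a star.

In a blue clique, choose $\beta$ comparisons at random. The expected number of chosen pairs whose witness is the partner of a third chosen comparison is at most $\binom\beta2(\beta-2)/(\beta^3-2)<1$. Hence some choice is spread. □

We set $L=8\beta'$.

LEMMA 5. *The forms $(\xi_i-\xi_j)y_t$ with $t\in I$ and $i,j\in N_t$ have rank at least $8s$.*

PROOF. For each of the $L$ parts of $I$ and each sample $i$ that flips in that part, record one comparison of $i$. Its point is $y_t$, where $t$ is the time of the *first* flip of $i$ in the part. Its partner is another sample that flips at time $t$. We record at least $Ls/2$ comparisons.

For a fixed sample and parity, the points are distinct by Lemma 1. Lemma 4 therefore packs all but at most $2\beta's=Ls/4$ of the comparisons into disjoint spread sets and stars of size $\beta$. In some part of $I$, at least $s/4$ samples have their comparison packed. Fix this part.

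If at least $s/8$ of these comparisons lie in spread sets, Lemma 3 with $d=1024$ gives rank at least $8s$.

Otherwise, there is a set $A$ of at least $s/16$ samples whose comparisons lie in stars and whose first flip times $t(i)$ have the same parity. Let $y_i^*$ be the center of the star of $i$, and let $j(i)$ be the partner at time $t(i)$. A sample $i'\in A$ does not flip in this part before $t(i')$. Hence

$$y_{t(i)}(i')=y_{t(i')}(i')=:c(i')\qquad\text{for }i,i'\in A\text{ with }t(i)\le t(i').\tag{7}$$

Choose $B\subseteq A$ uniformly at random. Keep a comparison with partner $j$ in the star of $i$ if $i\in B$ and $j,j(i)\notin B$. Some choice of $B$ keeps at least $\beta|A|/8$ comparisons.

Project as in Lemma 3. A kept form $(\xi_i-\xi_j)(y_i^*\pm\xi_j)$ becomes

$$e_i\otimes y_i^*|_{S\setminus B}\;-\;c|_B\otimes e_j\;+\;\big(\pm e_i-(y_i^*|_B-c|_B)\big)\otimes e_j.$$

The first two terms range over a set of at most $s$ matrices. Since $j(i)\notin B$, we have $y_i^*|_B=y_{t(i)}|_B$. By (7), the vector $y_i^*|_B-c|_B$ is supported on samples $i'$ with $t(i')<t(i)$.

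For fixed $j$, each $i$ occurs at most once, so the third terms form a triangular system. Different $j$ use different columns. Thus all the third terms are independent, and the rank is at least $\beta s/128-s\ge8s$. □

Put $r=8s$. Scan the forms of Lemma 5 in order of time, keeping each form that increases the rank, until $r$ are kept. Call them $q_1,\dots,q_r$, and let $t_1\le\dots\le t_r$ be their times. Put $t_0=a$ and

$$F_j=\Delta+\mathrm{span}(q_1,\dots,q_j),\qquad F=F_r.$$

By construction, for $0\le j<r$,

$$(\xi_i-\xi_{i'})y_t\in F_j\qquad\text{whenever }a\le t<t_{j+1}\text{ and }i,i'\in N_t.\tag{8}$$

### 3.4 Rounding the Fields

We now decide how precisely to guess each field. Let $V_1$ be the set of all slots. For $m=1,\dots,M-1$, define $V_{m+1}=P_m^0\cup P_m^1\cup P_m^*\subseteq V_m$ by the following two rules.

**Rich Pairs:** Two slots $(\pi,i),(\pi,j)\in V_m$ form an *$m$-rich pair* if at least $2^{28}$ points $y\in Y^\pi$ satisfy

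$$(\xi_i-\xi_j)y\in F\qquad\text{and}\qquad|g_i^\pi(y)-g_j^\pi(y)|\le4\tau_m.\tag{9}$$

These points need not occur in the run. Let $P_m^\pi$ be the set of slots of parity $\pi$ that lie in an $m$-rich pair.

**Groups:** Scan $t=a,\dots,t_r-1$. Collect the slots of $V_m$ that have the parity of $t$, satisfy $|g_i-\theta_t|\le7\tau_m$, and lie in fewer than $H=2^{193}$ earlier $m$-groups. If there are at least 194 such slots, they form the *$m$-group* of time $t$. Let $P_m^*$ be the set of slots that end up in $H$ of the $m$-groups.

The *level* $\ell$ of a slot is the largest $m$ for which it lies in $V_m$. We write $\ell(i)$ when the parity is clear. Let $\tilde h_i^\pi$ be a multiple of $\tau_{\ell(i)}$ nearest to $h_i^\pi$. Since $2^\ell=2+\sum_{1\le m<\ell}2^m$, the number of possible vectors $\tilde h$ for given levels is at most

$$(3n)^{2s}\,\varepsilon^{-4s-\Gamma},\qquad\text{where }\Gamma=\sum_{m=1}^{M-1}2^m|V_{m+1}|.\tag{10}$$

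Call $(\pi,y)$ *close* if (9) holds for some $i\ne j$ with $m=\min(\ell(i),\ell(j))$. Put $Q_t=\{i\in S:|g_i-\theta_t|\le7\tau_{\ell(i)}\}$. The next lemma says that rounding leaves few decisions in doubt.

LEMMA 6. *There are at most $2^{28}s^2$ close pairs $(\pi,y)$. The sum of $|Q_t|$ over any set of at most $r$ times in $[a,t_r)$ is $O(s\log n)$.*

PROOF. Two slots whose smaller level is $m<M$ both lie in $V_m$ and are not $m$-rich. They therefore account for fewer than $2^{28}$ close points. Two slots of level $M$ account for none, because $D$ is separated.

A slot of level $m<M$ never reaches $H$ of the $m$-groups. So either fewer than 194 members of $Q_t$ have level $m$, or all of those members lie in the $m$-group of time $t$. The $m$-groups have total size at most $2sH$. By separation, at most one member of $Q_t$ has level $M$. The sum is thus at most $M(194r+2sH)$. □

We next find forms whose values are confined tightly enough to cancel the factor $\varepsilon^{-\Gamma}$ in (10). These forms are too expensive to write down, so we record only a linear image of each.

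LEMMA 7. *There are forms $u_1,\dots,u_\nu\in F$, independent modulo $\Delta$, with scales $m_1,\dots,m_\nu\in\{1,\dots,M-1\}$, such that:*

*(i) each $u_e$ has two associated slots $(\pi,i),(\pi,j)$ with $|\mathrm{val}(u_e)+\tilde h_i^\pi-\tilde h_j^\pi|\le16\tau_{m_e}$;*

*(ii) $\sum_e(2^{m_e}-1)\ge\Gamma$;*

*(iii) there is a linear map $\Lambda$ on the space of forms, injective on $F$, such that $\Lambda$ and all the images $\Lambda(u_e)$ can be written in $O(s\log n)$ bits.*

PROOF. One of the sequences $(P_m^0)$, $(P_m^1)$, $(P_m^*)$ satisfies $\sum_m2^m|P_m|\ge\Gamma/3$. Call it $(P_m)$. We will construct *candidate* forms $(\xi_i-\xi_j)y\in F$, each with a scale $m$, that have two properties:

- Both slots of a candidate of scale $m$ lie in $V_m$, and their scores at $y$ differ by at most $14\tau_m$.
- For every $m$, the candidates of scale at least $m$ have rank at least $6|P_m|$.

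Choose the $u_e$ greedily among the candidates, in order of decreasing scale, keeping those that increase the rank. The first property and (6) give (i). The second gives (ii), because

$$\sum_e(2^{m_e}-1)=\sum_{m\ge1}2^{m-1}|\{e:m_e\ge m\}|\ge3\sum_m2^m|P_m|.$$

Since $\nu\le r$, the slots of all the $u_e$ can be listed in $O(s\log n)$ bits. It remains to construct the candidates and prove (iii).

*Case 1: $P_m=P_m^\pi$.* Every $(m+1)$-rich pair is $m$-rich. Adding edges in order of decreasing $m$, we obtain a forest on $S$ whose $m$-rich edges span the graph of $m$-rich pairs of parity $\pi$, for every $m$. For each forest edge, take the largest $m$ for which it is rich, and choose 28 independent points satisfying (9). Their forms are the candidates of that edge, with scale $m$.

Root every tree, including the isolated samples. The differences $\xi_{\rm child}-\xi_{\rm parent}$ and the root variables form a basis $\eta_1,\dots,\eta_s$ of the linear polynomials. The coordinates of a binary point in this basis are subtree sums, hence integers in $[0,s]$.

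Fix a monomial order in the variables $\eta$. The 28 points of an edge $\eta_f$ span a space that has a basis with 28 distinct leading variables. Multiplying by $\eta_f$ gives 28 distinct leading monomials, and a monomial arises from at most two edges.

There are at least $|P_m|/2$ forest edges of scale at least $m$. Their candidates therefore span dimension at least $7|P_m|$. The only squares $\xi_i^2$ occurring in them have $(\pi,i)\in P_m$, so their rank is at least $6|P_m|$.

Let $\Lambda$ list the coefficients of $r+s$ monomials in the $\eta$'s, chosen to make $\Lambda$ injective on $F$. Each monomial occurs in at most 56 candidates, with an integer coefficient of absolute value at most $s$. The rooted forest, the monomials and these coefficients take $O(s\log n)$ bits.

*Case 2: $P_m=P_m^*$.* Arrange each $m$-group in a path. For consecutive members $i,j$ of the group of time $t$, take $(\xi_i-\xi_j)y_t$ as a candidate of scale $m$. It lies in $F$ by (8), since $7\tau_m\le2\varepsilon$. These candidates span the corresponding forms of all pairs within a group.

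A slot $(\pi,i)\in P_m$ lies in $2^{193}$ groups, and their points are distinct by Lemma 1. So 192 of these points are independent on some 192 coordinates other than $i$. Each group has at least 194 members, and therefore contains a partner for $i$ outside those coordinates. Lemma 3 applies with $d=192$ to at least $|P_m|/2$ samples and gives rank at least $6|P_m|$.

Let $\Lambda$ list the coefficients of $r+s$ monomials in the $\xi$'s, again chosen to be injective on $F$. A sample is one of the two compared samples in at most $4HM$ candidates. Each monomial thus occurs in at most $8HM=O(\log n)$ candidates, which are recognizable from their slots. Its coefficients lie in $\{-1,0,1\}$, so $O(s\log n)$ bits suffice. □

### 3.5 The Reconstruction Algorithm

Let $J$ be the set of indices $j$ with $q_j\notin F_{j-1}+\mathrm{span}(u_1,\dots,u_\nu)$. The list

$$\mathcal B=(u_1,\dots,u_\nu,\ (q_j)_{j\in J})$$

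is a basis of $F$ modulo $\Delta$, and its forms have integer coefficients. Let $v\in\mathbb R^r$ be the vector of their values.

LEMMA 8. *The window has a code, consisting of $\tilde h$ and $O(s\log n)$ further bits, with the following properties. The further bits determine $S$ and the levels. The code determines a box of volume at most $32^r\varepsilon^{r+\Gamma}$ that contains $v$. The code and $v$ together determine $\mathcal B$.*

PROOF. The further bits record:

- the set $S$, the parity of $a$, the points $y_{a-1},y_a$, and the levels;
- the set $J$ and, for each $q_j$, its two samples and $t_j-a$;
- the slots and scales of the $u_e$, the map $\Lambda$, and the images $\Lambda(u_e)$;
- the advice described below.

By (6), the value of $q_j$ is within $4\varepsilon+2\varepsilon^2\le16\varepsilon$ of a number determined by the code. Together with Lemma 7(i) and (ii), this gives the box.

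We now describe a decoder that knows only the code, $v$ and the fixed diagonal. Its running time is irrelevant. Suppose that it has found $F_j$, the values of all forms in $F_j$, and $y_{t_j}$. This holds initially for $j=0$.

*Known comparisons.* At a point $y\in Y^\pi$, put $i\sim i'$ if $(\xi_i-\xi_{i'})y\in F_j$. This is an equivalence relation. Let $\tilde g$ denote the scores with $h$ replaced by $\tilde h$. The decoder knows $\tilde g_i-\tilde g_{i'}$ whenever $i\sim i'$.

It *flags* $(\pi,y)$ if some distinct $i\sim i'$ satisfy

$$|\tilde g_i-\tilde g_{i'}|\le2\tau_{\min(\ell(i),\ell(i'))}.$$

Every flagged point is close. By Lemma 6, a position in the decoder's list of flagged points takes $O(\log n)$ bits.

*Class counts.* Suppose that the decoder holds $y_t$, where $t_j\le t<t_{j+1}$. It looks for the first $y'\in Y^{1-\pi}$ such that $y_ty'-y_ay_{a-1}\in F_j$ and its estimate of $E(y_t,y')-E_a$ is at least $-\varepsilon/2$. The estimate uses (4) with $\tilde h$ in place of $h$, and has error at most $2s\varepsilon^2\le\varepsilon/2$.

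The choice $y'=y_{t-1}$ qualifies. Indeed $E_t\ge E_a$, and by (8),

$$y_ty_{t-1}-y_ay_{a-1}=\sum_{t'=a}^{t-1}(y_{t'+1}-y_{t'-1})\,y_{t'}\in F_j.$$

Any qualifying $y'$ satisfies $E_{t+1}-E(y_t,y')\le2\varepsilon$, because the window is slow. By (5), it differs from $y_{t+1}$ only inside $N_t$. By (8), $N_t$ lies in a single class. Since $y'$ and $y_{t+1}$ have equally many ones, the decoder learns how many samples $y_{t+1}$ selects in each class.

*Default step.* If $y_t$ is not flagged, then $\tilde g$ and $g$ order each class in the same way. Selecting the required number of highest samples in each class gives $y_{t+1}$.

*Advised step.* If $y_t$ is flagged, let $Z_t=\{i:|g_i-\theta_t|\le\tau_{\ell(i)}\}$. This is a nonempty subset of $N_t$. The advice names a sample $i^*\in Z_t$ of maximum level. The decoder computes

$$R_t=\{i\sim i^*:\ \ell(i)\le\ell(i^*),\ |\tilde g_i-\tilde g_{i^*}|\le4\tau_{\ell(i)}\}.$$

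Since $|\tilde g_{i^*}-\theta_t|\le2\tau_{\ell(i^*)}$, the triangle inequality gives $Z_t\subseteq R_t\subseteq Q_t$. The advice supplies the $|R_t|$ bits of $y_{t+1}$ on $R_t$. For every other sample, $\tilde g_i$ and $g_i$ lie strictly on the same side of $\theta_t$. Filling the remaining places of each class in order of $\tilde g$ therefore gives $y_{t+1}$.

*Reaching the next form.* If no point at a time in $[t_j,t_{j+1})$ is flagged, default steps lead from $y_{t_j}$ to $y_{t_{j+1}}$. Otherwise, the advice gives the *last* flagged time $t$ in this interval and the position of $y_t$ in the list. The decoder jumps to $y_t$, makes one advised step, and continues with default steps. In both cases it obtains $q_{j+1}$.

There are at most $r$ advised steps in total, and they occur at distinct times before $t_r$. By Lemma 6, all the advice takes $O(s\log n)$ bits.

*Finding its value.* If $j+1\in J$, the value of $q_{j+1}$ is a coordinate of $v$. Otherwise, the decoder writes $\Lambda(q_{j+1})$ as a combination of the $\Lambda(u_e)$ and an element of $\Lambda(F_j)$. As $\Lambda$ is injective on $F$, the same relation holds among the forms, and it yields $\mathrm{val}(q_{j+1})$.

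After $r$ rounds the decoder knows $F$. It recovers each $u_e$ as the unique element of $F$ with image $\Lambda(u_e)$. □

Algorithm 1 summarizes the decoder.

**Algorithm 1** Reconstruction of the basis of a window

**Require:** A code and a vector $v\in\mathbb R^r$

```
Set F_0 = Δ, with values given by the diagonal
for j = 0, ..., r-1 do
    List the points flagged with respect to F_j
    if the advice names one, jump to it and make an advised step
    Make default steps up to time t_{j+1} and form q_{j+1}
    Read val(q_{j+1}) from v, or compute it through Λ
end for
Recover the forms u_e from their images and output the basis
```

### 3.6 Iteration Bound of the Truncated Power Method

We can now prove the main result.

THEOREM 1. *There is an absolute constant $C$ such that, if $D$ is $\phi$-smooth on $\mathcal G$, then for every $\alpha\ge4$,*

$$\Pr\big[\mathcal G\text{ and }T(D)>\alpha\,n^C\phi^2\big]\le3\alpha^{-8}.$$

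*In particular, suppose that the diagonal is fixed in $[-1,1]$ and the entries above it are independent, with values in $[-1,1]$ and densities at most $\phi$. Then $\mathbb E\,T(D)=O(n^C\phi^2)$.*

PROOF. Fix a possible code. For each list $\mathcal B$ of $r$ integer forms that are independent modulo $\Delta$, let $Z_{\mathcal B}$ be the set of vectors in the code's box on which Algorithm 1 outputs $\mathcal B$. These sets are disjoint. They are Borel, since the algorithm depends on $v$ only through linear inequalities.

Suppose that some window of some run has this code. By Lemma 8, $\mathrm{val}(\mathcal B)\in Z_{\mathcal B}$ for some $\mathcal B$. The vector $\mathrm{val}(\mathcal B)$ equals a constant plus $\mathbf B\omega$, where $\mathbf B$ is an integer matrix with $r$ independent rows. By (2), the probability that $\mathcal G$ holds and this code occurs is at most

$$\sum_{\mathcal B}\phi^r\,\mathrm{vol}(Z_{\mathcal B})\le(32\phi)^r\varepsilon^{r+\Gamma}.$$

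We sum over the vectors $\tilde h$ using (10), which cancels $\varepsilon^\Gamma$. We then sum over the $n^{O(s)}$ choices of further bits. As $r=8s$, there is an absolute constant $c\ge1$ such that

$$\Pr\left[\begin{array}{c}\mathcal G\text{ holds, }D\text{ is separated, and some run has}\\ \text{a slow balanced window of length at most }T_0\end{array}\right]\le\sum_{s\ge2}\big(n^c\phi\sqrt\varepsilon\big)^{8s}.$$

Take $\varepsilon=1/(\alpha n^{2c}\phi^2)$. The sum is at most $2\alpha^{-8}$, and (3) adds at most $\alpha^{-8}$.

Outside these events, Lemma 2 shows that every $T_0$ consecutive active steps raise the energy by more than $\varepsilon$. The energy lies in $[-n^2,n^2]$. Hence

$$T(D)\le1+T_0(2n^2/\varepsilon+1)\le\alpha n^C\phi^2$$

for a suitable $C$. Integrating the tail bound gives the expectation. □

## 4. APPLICATIONS AND RESULTS

### 4.1 BatchRank with Perturbed Samples

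In active learning, noise enters through the samples, so the entries of $D$ are dependent. Let $\bar z_1,\dots,\bar z_n$ be arbitrary points in the unit ball of $\mathbb R^p$. Obtain $z_i$ by adding independent $N(0,\sigma^2I)$ noise to $\bar z_i$, where $0<\sigma\le p^{-1/2}$. Put

$$D_{ij}=1-\exp(-\|z_i-z_j\|^2)\qquad(i\ne j).\tag{11}$$

Let the current classifier have fixed weight vectors $w_1,\dots,w_N$, one for each node of the label tree. The diagonal entry $D_{ii}\in[0,p]$ may be any measurable function of the scores $w_1^Tz_i,\dots,w_N^Tz_i$, such as a weighted sum of entropies over the levels.

THEOREM 2. *If $p\ge n+N$ and $0<\delta<1$, then $T(D)\le(p/(\sigma\delta))^{O(1)}$ with probability at least $1-\delta$.*

PROOF. Write "poly" for $(p/(\sigma\delta))^{O(1)}$. Split each $z_i$ into its projection onto the span of the weight vectors and an orthogonal component. The orthogonal components lie in dimension $p'\ge n$. Let $G$ be their Gram matrix, and let $\bar Z$ be the $n\times p'$ matrix of their means.

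Sankar *et al.* [14] proved that adding independent $N(0,\sigma^2)$ entries to a fixed $n\times n$ matrix gives a matrix $A$ with $\Pr[\|A^{-1}\|\ge x]\le2.35\sqrt n/(x\sigma)$. Apply this to $n$ of the $p'$ coordinates, and use Gaussian concentration for the norms. There is then an event $\mathcal G$, of probability at least $1-\delta/2$, defined by bounds

$$\lambda_{\min}(G)\ge1/\text{poly},\qquad\max_{i,j}\|z_i-z_j\|^2\le O(\log(n/\delta)).$$

On $\mathcal G$ we have $1-D_{ij}\ge1/\text{poly}$ for all $i\ne j$.

Condition on the projections, which fixes the diagonal of $D$. The matrix $G$ has the noncentral Wishart density [13], which is proportional to

$$(\det G)^{(p'-n-1)/2}\;e^{-\operatorname{tr}G/(2\sigma^2)}\;\mathbb E_O\exp\big(\langle\bar Z,G^{1/2}O\rangle/\sigma^2\big).$$

Here $O$ is a uniformly random $n\times p'$ matrix with orthonormal rows. On the region $G\succeq\gamma I$, the square root is Lipschitz in operator norm with constant $1/(2\sqrt\gamma)$, and $\log\det$ is Lipschitz with constant $n/\gamma$. For $\gamma=1/\text{poly}$, the logarithm of the density is therefore poly-Lipschitz on this region.

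Change coordinates from $G$ to $(\operatorname{diag}G,\omega)$ through

$$2G_{ij}=G_{ii}+G_{jj}+\text{const}_{ij}+\log(1-D_{ij}).$$

The Jacobian is proportional to $\prod_{i<j}(1-D_{ij})^{-1}$. Hence there is $\rho=1/\text{poly}$ such that, from any point of $\mathcal G$, moving each entry of $\omega$ by at most $\rho$ changes the joint density by at most a factor of 2.

It follows that on $\mathcal G$, the conditional density of any $r$ entries of $\omega$ given all other coordinates is at most $2(2\rho)^{-r}\le\rho^{-r}$. Thus $D/p$ is $(p/\rho)$-smooth on $\mathcal G$, and it has the same runs as $D$. Apply Theorem 1 with $\alpha=4/\delta$, and average over the projections. □

The condition $p\ge n+N$ holds for eight of the nine datasets in [4], in their original feature spaces.

### 4.2 Shifted and Two-Sided Iterations

**Shifts:** Theorem 1 needs no noise on the diagonal. After rescaling, it applies to $D+\mu I$ for any fixed $0\le\mu\le2n$, with $\phi$ multiplied by $2n+1$. For larger $\mu$, every batch is a fixed point. The smoothed bound is therefore polynomial for every fixed nonnegative shift.

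**Biclustering:** The search step of [15] alternates between the best $k$ rows for the current columns and the best $k$ columns for the current rows. Suppose that its matrix $A$ has independent entries in $[-1,1]$ with densities at most $\phi$.

Form $D$ with off-diagonal blocks $A/3$ and $A^T/3$. Fill the diagonal blocks symmetrically with independent uniform entries from $[-1,-2/3]$, and put $-1$ on the main diagonal. Started on one side, iteration (1) alternates sides and performs exactly this search. Its expected number of steps is thus polynomial in $\phi$ and the size of $A$.

## 5. CONCLUSION AND FUTURE WORK

We proved that the truncated power method for batch selection has polynomial smoothed complexity, for every batch size and from every initial batch. The bound holds under noise on the matrix and, in high dimension, under noise on the samples. Appendix A shows that some noise is necessary. It remains open to obtain a small exponent, to treat samples of dimension below $n$, and to handle sparse graphs in which only the existing edges are perturbed.

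## APPENDIX

## A. AN EXPONENTIAL LOWER BOUND WITHOUT NOISE

We use the following known result [9]. For infinitely many $N$, there are a symmetric matrix $W\in\mathbb R^{N\times N}$, thresholds $\vartheta$ and a state $\zeta_0\in\{\pm1\}^N$ such that the iteration $\zeta_{t+1}=\mathrm{sign}(W\zeta_t-\vartheta)$ takes $2^{\Omega(N)}$ steps to become periodic.

THEOREM 3. *For infinitely many $n$, there are $n$ samples and a logistic classifier such that iteration (1), started from the $k$ largest column sums of $D$, takes $2^{\Omega(n)}$ steps to become periodic. Here $k=(n-1)/2$, the off-diagonal entries are given by (11), and the diagonal entries are the classifier's entropies.*

PROOF. Move the thresholds slightly so that no argument of the sign function vanishes and the run is unchanged. Absorb them into one extra coordinate, held at $+1$ by a large diagonal weight. We may thus assume $\vartheta=0$.

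Take $n=2N+1$ and $k=N$. Index the samples by the pairs $(i,a)\in\{1,\dots,N\}\times\{\pm1\}$ and one further index $*$. Define a symmetric matrix $A$ by

$$A_{(i,a),(j,b)}=ab\,W_{ij},\qquad A_{*,(i,a)}=-3+a\,\zeta_0(i),\qquad A_{*,*}=0.$$

Encode a state $\zeta$ by the batch $\{(i,\zeta(i)):1\le i\le N\}$. The column sum of $(i,a)$ is $-3+a\zeta_0(i)$, and that of $*$ is $-6N$. So the initial batch encodes $\zeta_0$.

At the batch encoding $\zeta$, sample $(i,a)$ has score $a(W\zeta)_i$, and $*$ has negative score. Exactly $N$ scores are positive, and they encode $\mathrm{sign}(W\zeta)$. The iteration therefore simulates the threshold network.

For every $\eta>0$, the matrix $D=\frac12\mathbf1\mathbf1^T+\eta A$ has the same run. We realize it by samples when $\eta$ is small. Use a two-class logistic classifier that reads the first coordinate. Choose this coordinate $a_i>0$ of sample $i$ so that its entropy is $D_{ii}$, which is possible because $1/2<\ln2$.

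The remaining coordinates must have squared distances $-\ln(1-D_{ij})-(a_i-a_j)^2$. As $\eta\to0$, these tend to $\ln2$, the squared side of a regular simplex. The Gram matrix of that simplex, taken relative to one vertex, is positive definite and remains so under small changes. Hence the required samples exist. □
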